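\documentclass[a4paper,12pt]{article}

\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}

\newcommand{\PP}{\mathbf{P}}
\newcommand{\QQ}{\mathbf{Q}}
\newcommand{\EE}{\mathbf{E}}
\newcommand{\rep}{L^{>1}}

\newtheorem{theorem}{Theorem}
\newenvironment{proofof}[1]{\begin{trivlist}\item[]
\noindent\textbf{Proof of Theorem \ref{#1}:}}{\hfill\qedsymbol\par\end{trivlist}}

\title{On Hilberg's Law and the Least Expected \\
Vocabulary of the Shortest Grammars}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
  \citet{D06} argued that Hilberg's law forces a large vocabulary in
  the shortest grammar for a text. His bound rests on a conjecture,
  involves the longest repeat, and concerns only infinitely many text
  lengths $n$. We find the optimal bounds, without the conjecture and
  without the repeat. Consider a stationary distribution over a finite
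  alphabet whose block entropy satisfies $H(n)-hn\asymp n^\mu$, where
  $0<\mu<1$. The expected total length of the non-initial rules is at
  least of order $n^\mu/\log n$ for infinitely many $n$, and at least
  of order $(n\log n)^{\mu/2}/\log n$ for all large $n$. If $h>0$,
  these bounds rise to $n/\log^2 n$ and
  $n2^{-O((\log n)^{1/(2-\mu)})}$. Nonergodic examples attain each of
  the four bounds up to the constants. The last bound holds also for
  the expected number of rules. For $h=0$ and $\mu\le 1/2$, however,
  that number can be $O(\log n)$.
  \\
  \textbf{Keywords:} block entropy, smallest grammar, Hilberg's law,
  Guiraud's law
\end{abstract}

\section{Introduction}

\citet{Hilberg90} suggested that the entropy $H(n)$ of $n$ consecutive
letters of a human text grows like $\sqrt n$. Allowing for an entropy
rate $h\ge0$ and for other exponents, we will understand Hilberg's law
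as the relation
\begin{align}
  \label{Hilberg}
  H(n)-hn\asymp n^\mu,\qquad 0<\mu<1,
\end{align}
where $\asymp$ denotes equality up to constant factors. An older
observation, due to \citet{Guiraud54}, is that the number of different
words in a text grows like a power of its length.

\citet{D06} proposed to deduce the second law from the first. Guided
by experiments such as those of \citet{DeMarcken96}, he identified
words with the nonterminals of the shortest grammar generating the
text. Let $W[n]$ be the expected total length of the non-initial rules
of this grammar, $V[n]$ their expected number, and $\rep[n]$ the
expected length of the longest repeated substring. His main result is
that Hilberg's law implies
\begin{align}
  \label{Old}
  W[n]+\rep[n]\ge \mathrm{const}\cdot n^\mu/\log n
  \quad\text{for infinitely many $n$.}
\end{align}
The derivation uses a conjecture on the length of a binary code and an
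assumption that the grammar length is at least proportional to the
text length. Guiraud's law is then reached by supposing that the
repeat is negligible and that $V[n]$ is proportional to $W[n]$.

Later work avoided the conjecture by changing the grammar.
\citet{D07,D11a} considered grammars which minimize the length of a
certain encoding. For these, he bounded the moments of order $p>1$ of
the number of rules at the level $n^\mu/\log n$, for infinitely many
$n$. That theorem assumes a finite-energy process, which has $h>0$ and
only short repeats. Related bounds for general stationary processes
involve the number of rules multiplied by the length of a repeat or of
a rule \citep{D07,D22}. As for the shortest grammar itself, its number
of rules is at least of the order of the square root of its length.
This yields about $\sqrt{n/\log n}$ rules whenever $h>0$
\citep{D07,D11b}.

In this article we return to the shortest grammar and determine how
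large a vocabulary length follows from (\ref{Hilberg}) alone. The
optimal lower bounds for $W[n]$ have the following orders:
\begin{center}
\renewcommand{\arraystretch}{1.4}
\begin{tabular}{c|c|c}
  & for infinitely many $n$ & for all large $n$\\ \hline
  $h=0$ & $n^\mu/\log n$ & $(n\log n)^{\mu/2}/\log n$\\
  $h>0$ & $n/\log^2 n$ & $n\,2^{-\Theta((\log n)^{1/(2-\mu)})}$
\end{tabular}
\end{center}
The upper left entry, valid for any $h$, is (\ref{Old}) with the
conjecture, the extra assumption, and the repeat all removed. For each
entry we construct a stationary distribution which obeys
(\ref{Hilberg}) and attains it. We also find the optimal bounds on
$V[n]$ that hold for all large $n$, up to an additive $O(\log n)$ if
$h=0$.

The material is arranged as follows:
\begin{itemize}
\item In section \ref{SecEntropy}, we fix the notation for entropies.
\item In section \ref{SecGrammars}, we state inequalities satisfied by
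  the shortest grammar for any single text.
\item In section \ref{SecGeneral}, we bound the vocabulary in terms of
  block entropy for any stationary distribution. We also show that the
  conjecture behind (\ref{Old}) fails for the encoder of
  \citet{KiefferYang00} over three or more letters.
\item In section \ref{SecGuiraud}, we state the consequences of
  Hilberg's law and their optimality.
\end{itemize}
Appendix \ref{SecProofs} contains the proofs of the lower bounds and
appendix \ref{SecExamples} contains the constructions.

\section{Block entropy and Hilberg's law}
\label{SecEntropy}

Texts are nonempty strings over a fixed alphabet of $D\ge2$ letters.
The length of text $v$ is $|v|$ and logarithms are binary. A
stationary distribution $\PP$ assigns to $v$ the probability that a
given stationary process begins with $v$. Ergodicity is not required.
For a function $F$ of texts we write
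\begin{align*}
  F[n]:=\EE F:=\sum_{|v|=n}\PP(v)F(v).
\end{align*}
Block entropy, entropy rate, and finite-order excess entropy are
\begin{align*}
  H(n):=-\sum_{|v|=n}\PP(v)\log\PP(v),\quad
  h:=\lim_{n\to\infty}\frac{H(n)}{n},\quad
  E(n):=2H(n)-H(2n).
\end{align*}
We always have $H(n)\ge hn$. If $\PP=\sum_k p_k\QQ_k$ is a mixture of
stationary distributions with block entropies $H_k$, then
\begin{align}
  \label{Mixture}
  0\le H(n)-\sum_k p_kH_k(n)\le-\sum_k p_k\log p_k .
\end{align}

Notation $f\lesssim g$ means that $f\le Cg$ for a constant $C$, and
$f\asymp g$ means $f\lesssim g\lesssim f$. Unless we say otherwise,
such relations, including (\ref{Hilberg}), refer to all large $n$.
Letters $C$ and $c$ denote positive constants which may change from
line to line.

\section{Rules and the shortest grammars}
\label{SecGrammars}

A grammar for $v$ is a context-free grammar without cycles which has
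one nonempty production per nonterminal and whose initial symbol
expands into $v$ \citep{KiefferYang00}. Its length is the total number
of symbols in its productions. For every $v$, let us fix a grammar of
the least length. Our results hold for every such choice. We denote
\begin{itemize}
\item by $L(v)$ the length of this grammar,
\item by $W(v)$ the total length of its non-initial productions, or the
  vocabulary length, written $L_0^m(v)$ by \citet{D06},
\item by $V(v)$ the number of its non-initial productions,
\item by $\rep(v)$ the greatest length of a string occurring at least
  twice in $v$.
\end{itemize}

In a shortest grammar, each non-initial nonterminal has a production
of length at least $2$ and occurs at least twice in the derivation
tree. Moreover, different nonterminals have different expansions. If
any of these properties failed, we could eliminate a rule and shorten
the grammar.

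\begin{theorem}
  \label{theoBasic}
  There is a constant $C$, depending only on $D$, such that every text
  $v$ of length $n\ge2$ satisfies
  \begin{align}
    \label{Trie}
    L(v)&\le\lceil n/k\rceil+4D^k\quad\text{for all $k\ge1$},\\
    \label{Compact}
    L(v)&\le Cn/\log n,\\
    \label{Square}
    2V(v)\le W(v)\le L(v)&\le5(V(v)+D)^2,\\
    \label{ShortRules}
    W(v)&\le CV(v)\bigl(1+\rep(v)/\log n\bigr)+C\sqrt n.
  \end{align}
  Moreover, for any partition $v=v_1v_2\dots v_k$ into nonempty pieces,
  \begin{align}
    \label{Cut}
    \sum_{i=1}^kL(v_i)\le L(v)+2(k-1)W(v).
  \end{align}
  (The proof is in appendix \ref{SecProofs}.)
\end{theorem}

Bounds (\ref{Trie}) and (\ref{Compact}) are standard, and
(\ref{Square}) is a variant of Theorem 4 of \citet{D07}. Inequality
(\ref{Cut}) refines the splitting argument of \citet{D06}. The repeat
disappears from it because a nonterminal lying across a cut needs to
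be expanded only along one branch.

To bound the vocabulary from above, we must control grammars that we
cannot compute. We will use the principle that every substring has an
occurrence crossing one of the boundaries listed in the productions
\citep{Charikar05,KempaPrezza18}.

\begin{theorem}
  \label{theoProbes}
  Let $U$ be a set of substrings of $v$, each of length at least $2$,
  such that occurrences of different members of $U$ never overlap.
  Then $V(v)<L(v)-|U|$. If each member occurs in $v$ only once, then
  also $W(v)<L(v)-|U|$. (The proof is in appendix \ref{SecProofs}.)
\end{theorem}

Thus one grammar of length close to $|U|$ certifies that all shortest
grammars have small vocabularies.

\section{The shortest grammar and block entropy}
\label{SecGeneral}

The proof of (\ref{Old}) compares excess entropy with the excess
length of a universal code. The conjecture serves to pass from the
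code to the grammar. We will instead apply the telescoping sum of
\citet{D06} directly to the grammar length. Since $L[n]/n$ tends to
zero, the sum controls the whole block entropy, including its linear
part.

\begin{theorem}
  \label{theoGeneral}
  There is a constant $C$, depending only on $D$, such that for every
  stationary distribution and all $n\ge2$,
  \begin{align}
    \label{Series}
    \frac{H(n)}{Cn\log n}\le\frac{L[n]}{n}
    &\le2\sum_{k=1}^\infty\frac{W[2^kn]}{2^kn},\\
    \label{GeneralW}
    H\bigl(\bigl\lceil\sqrt{n\log n}\,\bigr\rceil\bigr)
    &\le C(W[n]+1)\log n,\\
    \label{GeneralV}
    H(n)&\le C(V[n]+1)\sqrt{n\log n}.
  \end{align}
  Moreover, for infinitely many $n$,
  \begin{align}
    \label{GeneralE}
    E(n)\le CW[2n]\log n.
  \end{align}
  (The proof is in appendix \ref{SecProofs}.)
\end{theorem}

The absence of the repeat matters, because for $\mu\le1/2$ inequality
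(\ref{Old}) is true for \emph{every} stationary distribution. Indeed,
each symbol of the initial production expands into a letter or a
repeated string. Hence $L[n]\ge n/(1+\rep[n])$ by Jensen's inequality.
If $\rep[n]\le\sqrt n$ for all large $n$, then $L[n]\gtrsim\sqrt n$,
and (\ref{Series}) gives $W[n]\gtrsim\sqrt n$ for infinitely many $n$.

Let us now look at the conjecture itself. It concerns the code
$\phi(v)$ obtained by encoding the shortest grammar with the encoder of
\citet[section IV]{KiefferYang00}. It asserts, in particular, that
\begin{align}
  \label{Conjecture}
  |\phi(v)|=\gamma(L(v))+O(1+\log L(v))
\end{align}
for a nondecreasing function $\gamma$. That encoder uses at most
$D+4L(v)$ bits plus the rounded-up unnormalized empirical entropy of a
string of at most $L(v)$ terminals and non-initial nonterminals.
Therefore
\begin{align}
  \label{Encoder}
  |\phi(v)|\le L(v)\bigl[\log(V(v)+D)+C\bigr].
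\end{align}

\begin{theorem}
  \label{theoConjecture}
  Let $D\ge3$. No injective binary code $\phi$ satisfies both
  (\ref{Conjecture}), with a nondecreasing $\gamma$, and
  (\ref{Encoder}) for all texts. (The proof is in appendix
  \ref{SecExamples}.)
\end{theorem}

\section{From Hilberg's law to Guiraud's law}
\label{SecGuiraud}

The next two theorems are our main result. Put $\theta:=1/(2-\mu)$.

\begin{theorem}
  \label{theoLower}
  Let a stationary distribution over a finite alphabet obey
  (\ref{Hilberg}). Then
  \begin{align}
    \label{ZeroOften}
    W[n]&\gtrsim n^\mu/\log n
    &&\text{for infinitely many $n$},\\
    \label{ZeroAll}
    W[n]&\gtrsim(n\log n)^{\mu/2}/\log n
    &&\text{for all large $n$},\\
    \label{ZeroRules}
    V[n]&\gtrsim n^{\mu-1/2}/\sqrt{\log n}
    &&\text{for all large $n$}.
  \end{align}
  If additionally $h>0$, then
  \begin{align}
    \label{PosOften}
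    W[n]&\gtrsim n/\log^2n
    &&\text{for infinitely many $n$},\\
    \label{PosAll}
    W[n]\ge V[n]&\ge n\,2^{-C(\log n)^\theta}
    &&\text{for all large $n$}.
  \end{align}
  (The proof is in appendix \ref{SecProofs}.)
\end{theorem}

\begin{theorem}
  \label{theoSharp}
  For each $\mu\in(0,1)$ there are stationary distributions
  $\PP_1,\dots,\PP_4$ over three letters which obey (\ref{Hilberg})
  and have the following properties:
  \begin{enumerate}
  \item $\PP_1$ has $h=0$ and, for all large $n$,
    \begin{align*}
      W[n]\lesssim n^\mu/\log n,\qquad
      V[n]\lesssim n^{\mu-1/2}/\sqrt{\log n}+\log n.
    \end{align*}
  \item $\PP_2$ has $h=0$ and $W[n]\lesssim(n\log n)^{\mu/2}/\log n$
    for infinitely many $n$.
  \item $\PP_3$ has $h>0$ and $W[n]\lesssim n/\log^2n$ for all large
    $n$.
  \item $\PP_4$ has $h>0$ and $W[n]\le n\,2^{-c(\log n)^\theta}$ for
    infinitely many $n$.
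  \end{enumerate}
  (The proof is in appendix \ref{SecExamples}.)
\end{theorem}

All the examples exploit strings that are written twice in a row.
Suppose that a text is composed of words beginning with such a
doubling. A piece of text running from the middle of one doubling to
the middle of the next is only as long as a word, but it carries more
information. These pieces can therefore be unique while the words
repeat many times. By Theorem \ref{theoProbes}, the shortest grammar
then has little use for rules beyond those needed to spell the words.

Let us see what the theorems say about the explanation of Guiraud's
law.
\begin{enumerate}
\item For the expected vocabulary length, Hilberg's law does imply a
  power-law lower bound at all large text lengths. If $h=0$, passing
  from infinitely many lengths to all of them halves the exponent.
\item For the expected number of rules and $h=0$, a power law follows
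  if and only if $\mu>1/2$. Bound (\ref{ZeroRules}) is a quick
  consequence of the known inequality (\ref{Square}), and the new fact
  is its optimality. At Hilberg's original values $h=0$ and $\mu=1/2$,
  distribution $\PP_1$ has $V[n]=O(\log n)$ although
  $W[n]\gtrsim\sqrt n/\log n$ infinitely often. So the proportionality
  of $V$ and $W$ is a separate empirical assumption.
\item For $h>0$ the vocabulary is far larger than $n^\mu$. The proof of
  (\ref{PosOften}) uses only $h>0$, and the proof of (\ref{PosAll})
  uses, besides, only the \emph{upper} bound in (\ref{Hilberg}). Thus a
  greater exponent $\mu$ permits a smaller vocabulary.
\item Suppose that $h>0$ and that, for some $C$, the event
  $\rep(v)>C\log n$ has probability $o(1/\log n)$. This covers the
  finite-energy processes considered by \citet{D11a}, cf.\
  \citet{Shields97}. Then (\ref{Compact}) and (\ref{ShortRules}) give
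  $W[n]\lesssim V[n]+o(n/\log^2n)$, so (\ref{PosOften}) holds for
  $V[n]$ as well.
\end{enumerate}

\section{Conclusions}

We have determined the least expected vocabulary length of the
shortest grammar that is compatible with Hilberg's law in the form
(\ref{Hilberg}). The answer depends on whether the entropy rate
vanishes and on whether the bound should hold for all large text
lengths or only for infinitely many. The order $n^\mu/\log n$
anticipated by \citet{D06} is a valid bound for infinitely many
lengths, and it is the optimal one exactly when $h=0$.

Some questions remain. Our extremal distributions are mixtures, so
better bounds might hold for ergodic sources, or under a version of
Hilberg's law for individual texts. We also do not know whether
(\ref{PosOften}) holds for the number of rules without any condition
on repeats. Finally, our theorems concern nonterminals, and their
agreement with the words of a natural language is a matter for
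experiment.

\appendix

\section{Proofs}
\label{SecProofs}

In both appendices we write $\lambda:=\log n$, and we omit the argument
$v$ when it is clear.

\begin{proofof}{theoBasic}
  Introduce a nonterminal for every string of length $2,\dots,k$,
  defined as its longest proper prefix followed by a letter. These
  rules have total length at most $4D^k$. They let us write any string
  of length $m$ with $\lceil m/k\rceil$ symbols, which proves
  (\ref{Trie}). Taking $k=\max(1,\lfloor\frac12\log_Dn\rfloor)$ gives
  (\ref{Compact}).

  With the same $k$, add these rules to the shortest grammar. Keep its
  initial production and rewrite each of its other $V$ productions
  with at most $\lceil\rep/k\rceil$ symbols. This is possible since
  their expansions are repeated in $v$. By minimality,
  $W\le V\lceil\rep/k\rceil+4D^k$, whence (\ref{ShortRules}).

  In (\ref{Square}) only the last inequality needs a proof. The
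  productions contain at least $(L-V-1)/2$ disjoint pairs of adjacent
  symbols. No three of these pairs are equal, since a new rule for
  such a pair would save one symbol. Hence
  $L\le4(V+D)^2+V+1\le5(V+D)^2$.

  For (\ref{Cut}), start from the initial production and process the
  $k-1$ cuts in turn. As long as the current cut lies strictly inside
  the expansion of a symbol, replace that occurrence of the symbol by
  its production. The symbols replaced for one cut lie on one branch
  of the derivation tree, so they are distinct, and the string grows
  by at most $W$. We end with a string of length at most
  $L-W+(k-1)W$ which splits into $k$ parts expanding into
  $v_1,\dots,v_k$. Supplying each part with all the non-initial rules
  costs $kW$ and yields grammars for the $v_i$.
\end{proofof}

\begin{proofof}{theoProbes}
  For each nonterminal, including the initial one, select one node of
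  the derivation tree with that label, and mark in $v$ the boundaries
  between its children. This makes at most $L-V-1$ marks. Take an
  occurrence of $u\in U$ and the lowest node covering it. The
  occurrence crosses a boundary between children of that node. Hence,
  under the selected node with the same label, there is an occurrence
  of $u$ with a mark in its interior. Different members of $U$ obtain
  different marks, so $|U|\le L-V-1$.

  If $u$ occurs only once, the lowest node covering it is the root,
  because the expansions of the other nonterminals are repeated. The
  root contributes $L-W-1$ marks, which gives the second claim.
\end{proofof}

\begin{proofof}{theoGeneral}
  We count grammars in the manner in which circuits are counted
  \citep[cf.][]{Shannon49}. Number the $V$ non-initial nonterminals,
  list the productions in this order after the initial one, and flag
  the last symbol of each. For given $L$ and $V$ there are at most
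  $(2(V+D))^L$ such lists. A list determines the text and the
  expansion of each numbered nonterminal. Since the expansions are
  distinct, each text has $V!$ lists. So at most $(2(V+D))^L/V!$ texts
  have the given $L$ and $V$. The pair $(L,V)$ takes at most $n^2$
  values on texts of length $n$. Therefore
  \begin{align}
    \label{Count}
    H(n)\le2\lambda+\EE\bigl[L\log(2(V+D))-\log V!\bigr].
  \end{align}
  In particular, $H(n)\le C\lambda L[n]$, which is the left inequality
  in (\ref{Series}).

  By (\ref{Cut}) and stationarity,
  \begin{align*}
    \frac{L[n]}{n}-\frac{L[2n]}{2n}\le2\,\frac{W[2n]}{2n}.
  \end{align*}
  Sum this over $n,2n,4n,\dots$ Since $L[n]/n\to0$ by (\ref{Compact}),
  we obtain the right inequality in (\ref{Series}). Consequently,
  \begin{align*}
    \sum_{k=0}^\infty\frac{E(2^kn)}{2^{k+1}n}=\frac{H(n)}{n}-h
    \le\sum_{k=0}^\infty\frac{CW[2^{k+1}n]\log(2^kn)}{2^{k+1}n}.
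  \end{align*}
  Some term on the left is at most the corresponding term on the
  right. As $n$ is arbitrary, (\ref{GeneralE}) holds infinitely often.

  Next, put $m=\lceil\sqrt{n\lambda}\,\rceil$ and
  $k=\lfloor n/m\rfloor$, so that $k\asymp m/\log m$. Cut $v$ into
  pieces $v_1,\dots,v_k$ of length $m$ and possibly a remainder. Let
  $\bar L=k^{-1}\sum_{i=1}^kL(v_i)$. From (\ref{Compact}), and from
  (\ref{Cut}) with (\ref{Square}), we have
  \begin{align*}
    \bar L\le Ck,\qquad \bar L\le5(V+D)^2/k+2W.
  \end{align*}
  Use the first bound if $V+D>k$ and the second one otherwise. In both
  cases $\bar L\le C(W+1)$. Averaging gives $L[m]\le C(W[n]+1)$, and
  (\ref{GeneralW}) follows from $H(m)\le CL[m]\log m$.

  Finally, the geometric mean of (\ref{Compact}) and (\ref{Square})
  gives $L\le C(V+1)\sqrt{n/\lambda}$. Together with
  $H(n)\le C\lambda L[n]$, this yields (\ref{GeneralV}).
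\end{proofof}

\begin{proofof}{theoLower}
  Since $H(n)\gtrsim n^\mu$, bounds (\ref{ZeroAll}) and
  (\ref{ZeroRules}) follow from (\ref{GeneralW}) and (\ref{GeneralV}).
  The added $1$ is harmless, because $W\ge V\ge1$ for $n>5D^2$ by
  (\ref{Square}).

  If $W[n]\le\epsilon n^\mu/\log n$ for all large $n$, then
  (\ref{Series}) gives
  $H(n)\le2C\epsilon n^\mu\sum_{k\ge1}2^{(\mu-1)k}$. This is impossible
  for a small $\epsilon$, whence (\ref{ZeroOften}). Similarly, if
  $W[n]\le\epsilon n/\log^2n$ for all large $n$, then
  \begin{align*}
    \frac{h}{C\lambda}\le2\epsilon\sum_{k\ge1}\frac1{(\lambda+k)^2}
    \le\frac{2\epsilon}{\lambda},
  \end{align*}
  whence (\ref{PosOften}).

  To prove (\ref{PosAll}), we first build a short grammar, applying
  the idea of \citet{Tunstall67} to blocks of
  $b=\lceil\lambda^\theta\rceil$ letters. Give each block $u$ the cost
  \begin{align*}
    \kappa(u):=-\log\frac{\PP(u)+D^{-b}}{4}.
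  \end{align*}
  Then $1\le\kappa(u)\le B:=b\log D+2$, the expected cost is at most
  $H(b)+2$, and $\sum_u2^{-\kappa(u)}=1/2$. Extend $\kappa$ additively
  to sequences of blocks. The sum of $2^{-\kappa}$ over all nonempty
  sequences equals $1$.

  Put $\tau=\lambda-4\log\lambda$ and call a nonempty sequence of cost
  at most $\tau$ a phrase. For large $n$ we have $B<\tau$ and
  $b\le\lambda$. There are at most $2^\tau$ phrases and each has at
  most $\tau b$ letters. So rules spelling out all phrases have total
  length at most $n/\lambda^2$. Parse the $\lfloor n/b\rfloor$ blocks
  of the text from the left, always taking the longest phrase. Each
  phrase but the last costs more than $\tau-B$. Hence
  \begin{align*}
    L[n]\le\frac{n}{b}\cdot\frac{H(b)+2}{\tau-B}+1+b+\frac{n}{\lambda^2}.
  \end{align*}
  By (\ref{Hilberg}) and the identity $\theta(\mu-1)=\theta-1$, we have
  $(H(b)+2)/b=h+O(\lambda^{\theta-1})$. Also
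  $\tau-B=\lambda-O(\lambda^\theta)$. Therefore
  \begin{align}
    \label{Tunstall}
    L[n]\le\frac{hn}{\lambda}\bigl(1+O(\lambda^{\theta-1})\bigr).
  \end{align}

  Now apply Jensen's inequality in (\ref{Count}), with the probability
  weights $\PP(v)L(v)/L[n]$. By (\ref{Compact}), (\ref{Series}), and
  $h>0$, the ratio $L(v)/L[n]$ is bounded by a constant. Thus
  \begin{align*}
    hn-2\lambda\le L[n]\log\frac{2\,\EE[L(V+D)]}{L[n]}
    \le L[n]\log(CV[n]).
  \end{align*}
  Comparing this with (\ref{Tunstall}), we obtain
  $\log V[n]\ge\lambda-O(\lambda^\theta)$.
\end{proofof}

\section{Some distributions with small vocabularies}
\label{SecExamples}

We begin with random periodic texts over $\{0,1,\#\}$ in which no pair
of adjacent words recurs within a period. They are relatives of de
Bruijn sequences, whose generalizations were used by
\citet{Ganczorz18} as hard inputs for dictionary compression. Mixing
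periodic processes with slowly decreasing weights is a known way to
obtain large excess entropy \citep{Travers14,D14}.

Let $w\ge4$, $K\ge1$, and $1\le R\le w$ be powers of two. A
\emph{name} consists of a type $\mathsf a$, $\mathsf b$, or
$\mathsf c$, a group $I\in\{0,\dots,K-1\}$, and an index
$i\in\mathbb Z_w$. We write it as a binary string $x$ of length
$2+\log K+\log w$. The \emph{word} with this name is $xx\#$. It has
length $\ell=5+2\log(Kw)$ and is denoted by $\mathsf a_{I,i}$,
$\mathsf b_{I,i}$, or $\mathsf c_{I,i}$.

Call a permutation $\pi$ of $\mathbb Z_w$ \emph{allowed} if
$\pi(i+R)=\pi(i)+R$ for all $i$. It is determined by its values at any
$R$ consecutive arguments, and these values need only be distinct
modulo $R$. So the number of allowed permutations is $R!(w/R)^R$,
which lies between $(w/e)^R$ and $w^R$.

For $q\in\{0,\dots,K^2-1\}$, let $I$ and $J$ be the numbers formed by
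the binary digits of $q$ at the odd and at the even places,
respectively. Draw allowed permutations $\pi_0,\dots,\pi_{w-1}$
uniformly and independently, afresh for each $q$. \emph{Tile} $q$ is
the concatenation of the rows
\begin{align*}
  \mathsf b_{J,0}\,\mathsf a_{I,\pi_0(i)}\;
  \mathsf b_{J,1}\,\mathsf a_{I,\pi_1(i)}\;\dots\;
  \mathsf b_{J,w-1}\,\mathsf a_{I,\pi_{w-1}(i)},
  \qquad i=0,\dots,w-1,
\end{align*}
except that the last word of the last row has type $\mathsf c$ instead
of $\mathsf a$. Tiles $0,\dots,K^2-1$ together contain $T=2K^2w^2$
words. Repeat their concatenation periodically and shift it by an
independent phase, uniform over the $T\ell$ letters of the period.
Denote the resulting stationary distribution by $\QQ(w,K,R)$, and put
$N=K^2wR\log w$.

\begin{theorem}
  \label{theoTiles}
  Suppose that $\log K\le A\log w$ and that $R=w$ or $K=1$. The
  following bounds hold for all $n\ge2$, with constants depending only
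  on $A$. The block entropy of $\QQ(w,K,R)$ satisfies
  \begin{align}
    \label{TileH}
    H(n)\lesssim\min(n,N),\qquad H(n)\gtrsim N\quad\text{if }n\ge CN.
  \end{align}
  Every text of length $n$ and positive probability satisfies
  \begin{align}
    \label{TileL}
    L&\lesssim T+\log n,\\
    \label{TileV}
    V&\lesssim w+\sqrt{\min(n/\ell,T)}+\log n,\\
    \label{TileW}
    W&\lesssim w+\sqrt{n/\ell}\quad\text{if }n\le T\ell.
  \end{align}
\end{theorem}

\begin{proofof}{theoTiles}
  Note that $\ell\asymp\log w$. The $K^2w$ permutations have joint
  entropy $\asymp N$ and the phase has entropy $\lesssim\log w$. This
  gives the first bound in (\ref{TileH}). A text of length at least
  $4K^2wR\ell\asymp N$ contains a whole period if $R=w$, and it
  contains $R$ cyclically consecutive rows if $K=1$. Given the phase,
  it determines all the permutations. This gives the second bound.

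  We claim that the $T$ cyclically adjacent pairs of words in a period
  are distinct. A pair joins two tiles exactly when its first word has
  type $\mathsf c$. Such a pair reveals the odd digits of $q$ and the
  even digits of $q+1$ modulo $K^2$. These determine $q$ from the
  lowest digit upwards, since the digits of $q$ already found
  determine the carry. A pair inside a tile reveals $I$ and $J$, and
  hence $q$. The index of its $\mathsf b$-word and the order of the two
  words tell which permutation $\pi_j$ supplied the other word. The
  index $\pi_j(i)$ of that word then determines the row $i$. The claim
  follows.

  To adjacent words $xx\#$ and $yy\#$ assign the \emph{junction}
  $x\#y$. Every occurrence of a junction has length $\ell$ and is
  centered at a letter $\#$. These letters are $\ell$ apart, so
  different occurrences never overlap. By the claim, two of them are
  equal as strings only if their distance is a multiple of $T\ell$.

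  Let the text contain $t\le n/\ell$ complete words and put
  $s=\min(t,T)$. The numbers of the tiles to which these words belong
  form a cyclic interval of at most $\min(K^2,2+s/(2w^2))$ elements.
  Let $4^r$ be the least power of four not smaller than this minimum.
  The interval is covered by two intervals of the form
  $[a4^r,(a+1)4^r)$, on each of which $I$ and $J$ take $2^r$ values.
  So the words come from $O(1+\sqrt s/w)$ groups.

  Define all binary strings of length $\log w$ by rules of total
  length $O(w)$, as in (\ref{Trie}). For each group in use, define its
  three prefixes consisting of the type and the group, at the cost
  $O(\ell)=O(w)$. Then define its $3w$ words with five symbols each.
  Altogether, these rules have length $O(w+\sqrt s)$. The incomplete
  words at the ends of the text take at most $2\ell$ letters.

  If $t\le T$, we list the words and obtain $L\le t+O(w+\sqrt t)$. The
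  text has at least $t-1$ different junctions, and each of them occurs
  only once if $n\le T\ell$. If $t>T$, the complete words form a
  string $(yz)^py$, where $yz$ consists of $T$ words. Repeated doubling
  gives $L\le T+O(w+\sqrt T+\log n)$, and the text has $T$ different
  junctions. In both cases we obtain (\ref{TileL}), and Theorem
  \ref{theoProbes} yields (\ref{TileV}) and (\ref{TileW}).
\end{proofof}

\begin{proofof}{theoConjecture}
  Let $v$ be a single tile of $\QQ(w,1,w)$ and put $g=L(v)$. Since $v$
  has $2w^2-1$ different junctions, Theorem \ref{theoProbes} gives
  $g\ge2w^2$. By (\ref{TileW}), $V(v)\lesssim w\le\sqrt g$. So
  (\ref{Conjecture}) and (\ref{Encoder}) imply
  $\gamma(g)\le(\frac12+o(1))g\log g$ as $w\to\infty$.

  Put $n=\lfloor\frac34g\log g\rfloor$. By (\ref{Trie}), applied to
  two letters with $k=\lfloor\lambda-2\log\lambda\rfloor$, all binary
  texts $u$ of length $n$ have $L(u)\le(1+o(1))n/\lambda\le g$. Since
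  $\gamma$ is nondecreasing, they all have
  $|\phi(u)|\le(\frac23+o(1))n$. This contradicts the injectivity of
  $\phi$.
\end{proofof}

\begin{proofof}{theoSharp}
  Take probabilities $p_k$ proportional to $2^{(\mu-1)k}$ for
  $k\ge k_0$, where $k_0$ is large. Let $\QQ_k$ be any distributions
  covered by Theorem \ref{theoTiles}, with a common $A$ and with
  $N\asymp2^k$ uniformly in $k$. By (\ref{Mixture}) and (\ref{TileH}),
  the mixture $\sum_kp_k\QQ_k$ satisfies
  \begin{align*}
    H(n)\lesssim1+\sum_kp_k\min(n,2^k)\lesssim n^\mu.
  \end{align*}
  A single component with $2^k\asymp n$ and $CN\le n$ gives
  $H(n)\gtrsim n^\mu$. Hence every such mixture obeys (\ref{Hilberg})
  with $h=0$.

  \medskip\noindent\emph{Distribution $\PP_1$.}
  Choose powers of two with $w_k\asymp2^{(1-\mu)k/2}$ and
  $K_k^2\asymp2^{\mu k}/k$. Call $\QQ_k=\QQ(w_k,K_k,w_k)$ the
  \emph{regular} components. They have $\ell\asymp k$ and
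  $T\ell\asymp N\asymp2^k$. Moreover, $\sum_kp_kw_k<\infty$. Let
  $\PP_1$ be their mixture. Using (\ref{TileL}) for $2^k\le n$ and
  (\ref{Compact}) for $2^k>n$, we obtain
  \begin{align*}
    W[n]\le L[n]\lesssim\lambda+\sum_{2^k\le n}\frac{2^{\mu k}}{k}
    +n^{\mu-1}\frac n\lambda\lesssim\frac{n^\mu}{\lambda}.
  \end{align*}
  By (\ref{TileV}),
  \begin{align*}
    V[n]\lesssim\lambda+\sum_{2^k\le n}\frac{2^{(\mu-1/2)k}}{\sqrt k}
    +n^{\mu-1}\sqrt{\frac n\lambda}
    \lesssim\lambda+\frac{n^{\mu-1/2}}{\sqrt\lambda}.
  \end{align*}

  \medskip\noindent\emph{Distribution $\PP_2$.}
  Fix $C_0\ge1$ such that each regular $\QQ_k$ has period
  $T\ell\ge2^k/C_0$. For an increasing sequence of powers of two
  $\omega_j$, put
  \begin{align*}
    n_j=2\omega_j^2(5+2\log\omega_j),\qquad
    m_j=\omega_j\log\omega_j\asymp\sqrt{n_j\log n_j}.
  \end{align*}
  Let the $j$th \emph{range} consist of those $k$ for which
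  $m_j\le2^k\le C_0n_j$. Let $\omega_j$ grow so fast that the ranges
  are disjoint and lie above $k_0$, that $n_{j-1}\le\log n_j$, and that
  $m_{j+1}^{\mu-1}\le1/n_j$.

  For $k$ in the $j$th range, replace the regular component by
  $\QQ(\omega_j,1,R)$, where $R$ is the greatest power of two not
  exceeding $\min(\omega_j,2^k/m_j)$. The new component has period
  $n_j$. It has $N=Rm_j\asymp2^k$, since $2^k/m_j\lesssim\omega_j$. Let
  $\PP_2$ be the resulting mixture.

  Take $n=n_j$ and $m=m_j$, and note that
  $\omega_j\asymp\sqrt{n/\lambda}\asymp m/\lambda$. The components
  contribute to $W[n]$ as follows.
  \begin{itemize}
  \item Those with $2^k<m$ are regular or have period at most
    $\lambda$. By (\ref{TileL}), they contribute
    $\lesssim\lambda+\sum_{2^k<m}2^{\mu k}/k\lesssim m^\mu/\lambda$.
  \item Those in the $j$th range contribute
    $\lesssim m^{\mu-1}\omega_j\lesssim m^\mu/\lambda$ by (\ref{TileW}).
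  \item The regular ones with $2^k>C_0n$ contribute
    $\lesssim1+n^{\mu-1}\sqrt{n/\lambda}\lesssim m^\mu/\lambda$, also by
    (\ref{TileW}).
  \item Those in later ranges contribute $\lesssim nm_{j+1}^{\mu-1}\le1$.
  \end{itemize}
  Hence $W[n]\lesssim m^\mu/\lambda\asymp(n\lambda)^{\mu/2}/\lambda$.

  \medskip\noindent\emph{Distribution $\PP_3$.}
  Let $\PP_3$ be the mixture, with equal weights, of $\PP_1$ and fair
  coin tossing. By (\ref{Mixture}), it obeys (\ref{Hilberg}) with
  $h=1/2$. It suffices to show that coin tossing has
  $W[n]\lesssim M:=n/\lambda^2$.

  Apply (\ref{Trie}) to two letters with $k=\lfloor\log M\rfloor$. For
  all binary texts of a large length $n$, this gives
  \begin{align*}
    L\le2M\lambda,\qquad L\log M\le n+O(M\lambda).
  \end{align*}
  Since $\log x\le4+x/16$ for $x>0$, and $x^V/V!\le e^x$ for
  $x=\sqrt n$, we also have
  \begin{align*}
    L\log\frac{2(V+D)}{M}\le8M\lambda+\frac{\lambda(V+D)}4,\qquad
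    \log V!\ge\frac{\lambda V}2-\sqrt n\log e.
  \end{align*}
  Inserting these bounds into (\ref{Count}) yields
  \begin{align*}
    n=H(n)\le n+O(M\lambda)-\lambda V[n]/4,
  \end{align*}
  so $V[n]\lesssim M$. Substrings of length $r$ at two different
  positions coincide with probability $2^{-r}$, even if they overlap.
  Hence $\rep\ge3\lambda$ has probability at most $1/n$. Now
  (\ref{ShortRules}) and $W\le n$ give $W[n]\lesssim M$.

  \medskip\noindent\emph{Distribution $\PP_4$.}
  We will construct a binary stationary distribution $\PP_*$ with
  entropy rate $h_*>0$, with $H(n)-h_*n\lesssim n^\mu$, and with
  $W[n]\le n2^{-c\lambda^\theta}$ for infinitely many $n$. Then
  $\PP_4=(\PP_*+\PP_1)/2$ has the required properties, by
  (\ref{Mixture}) and the bound on $W[n]$ for $\PP_1$. The construction
  is of the cutting and stacking kind \citep[cf.][]{Shields96}.

  A $0$-block is a fair random bit, of length $\ell_0=1$. For $j\ge1$,
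  choose a multiple $\beta_j\ge2\ell_{j-1}$ of $\ell_{j-1}$ and put
  \begin{align*}
    \ell_j=\beta_j\lceil\beta_j^{1-\mu}\rceil\le2\beta_j^{2-\mu},\qquad
    \delta_j=\beta_j/\ell_j\le\beta_j^{\mu-1}.
  \end{align*}
  We take the $\beta_j$ so large that $\delta_1\le1/4$ and
  $\delta_{j+1}\le\delta_j/2$. A $j$-block is a random string $zzy$ of
  length $\ell_j$, where $|z|=\beta_j$ and $zy$ is a concatenation of
  independent $(j-1)$-blocks. Each letter of a $j$-block is a copy of
  one of $f_j$ independent fair bits, and $g_j$ of these bits appear
  in $z$. Here
  \begin{align*}
    f_j=h_j\ell_j,\qquad g_j=h_{j-1}\beta_j,\qquad
    h_j=\prod_{i=1}^j(1-\delta_i).
  \end{align*}
  The numbers $h_j$ decrease to some $h_*\ge1/2$, and
  $h_j-h_*\le2\delta_{j+1}$. Put $n_j=2^{f_j+\lfloor g_j/2\rfloor}$ and
  require in addition that $\beta_{j+1}\ge2n_j$.

  Let $\PP^{(j)}$ be the distribution of an infinite concatenation of
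  independent $j$-blocks with a uniform random phase. In a
  $(j+1)$-block, the two copies of a $j$-block are separated by at
  least $\beta_{j+1}/2$ letters. Thus $\PP^{(j+1)}$ and $\PP^{(j)}$
  agree on texts of length at most $\beta_{j+1}/2$. So there is a
  stationary distribution $\PP_*$ which, for every $j$, equals
  $\PP^{(j)}$ on such texts.

  Let us estimate its entropy. Take $\beta_j/2<n\le\beta_{j+1}/2$ and
  work under $\PP^{(j)}$. Call a position \emph{fresh} if it holds the
  leftmost copy of its bit. Any $\ell_j$ consecutive positions include
  exactly $f_j$ fresh ones. Given the phase, the entropy of the text
  is the number of independent bits having a copy in it. The fresh
  positions account for $h_jn$ of these bits on average. Each of the
  other bits has copies on both sides of the left edge of the text.

  For such a bit, take the least $i\le j$ for which a single $i$-block
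  contains copies on both sides of the edge. These copies lie in
  different $(i-1)$-blocks. So the bit belongs to the part $z$ of the
  $i$-block, and the edge falls inside $zz$. For a given $i$, the edge
  falls there with probability at most $2\delta_i$, and $z$ holds at
  most $\beta_i$ bits. Adding the entropy of the phase, we obtain
  \begin{align*}
    0\le H(n)-h_*n\le2\delta_{j+1}n+\log\ell_j
    +2\sum_{i=1}^j\delta_i\beta_i\lesssim n^\mu.
  \end{align*}
  In the last step we have used $\delta_{j+1}\le n^{\mu-1}$,
  $\delta_i\beta_i\le\beta_i^\mu$, $\beta_{i+1}\ge2\beta_i$, and
  $\beta_j<2n$. In particular, $h_*$ is the entropy rate of $\PP_*$.

  It remains to estimate the vocabulary for $n=n_j$. Work under
  $\PP^{(j)}$, fix the phase, and drop the subscript $j$. Let the text
  contain $t\le n/\ell$ complete $j$-blocks. Spelling out all $2^f$
  possible blocks gives
  \begin{align}
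    \label{BlockL}
    L\le t+2\ell+\ell2^f.
  \end{align}
  To consecutive complete blocks $zzy$ and $z'z'y'$ assign the
  \emph{probe} $zyz'$, which starts at the second copy of $z$. The
  $t-1$ probes occupy disjoint intervals of length $\ell$, and each is
  uniformly distributed over $2^{f+g}$ strings.

  Compare a probe with the content of another interval of length
  $\ell$. If that interval meets neither of the two blocks of the
  probe, its content is independent of the probe. They are then equal
  with probability at most $2^{-f-g}$. There remain fewer than $3\ell$
  intervals. For each of them, equality requires that every one of the
  $f$ fresh positions in the later of the two intervals repeat a
  specified letter to its left. A fresh letter is independent of all
  earlier letters, so this has probability at most $2^{-f}$.

  Since $f\ge g$ and $n\le2^{f+g/2}$, the expected number of probes
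  occurring more than once in the text is at most
  \begin{align*}
    \frac n\ell\bigl(n2^{-f-g}+3\ell2^{-f}\bigr)\le4n2^{-g/2}.
  \end{align*}
  Apply Theorem \ref{theoProbes} to the remaining probes. By
  (\ref{BlockL}) and $2^f\le2n2^{-g/2}$, we obtain
  \begin{align*}
    W[n]\le2\ell+\ell2^f+4n2^{-g/2}\lesssim\ell\,n\,2^{-g/2}.
  \end{align*}
  We have $g\ge\beta/2$ and $\ell\le2\beta^2$, so
  $W[n]\le n2^{-\beta/5}$ for large $j$. Finally,
  $\lambda\le2\ell\le4\beta^{2-\mu}$ gives
  $\beta\ge(\lambda/4)^\theta$. Hence $W[n]\le n2^{-c\lambda^\theta}$.
\end{proofof}

\end{document}
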